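# Testing the significance of Gaussian principal component regression with an arbitrary spectrum: a sharp threshold and an asymptotically maximin test

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test whether a response is related to the first $r$ population principal components of $p$ Gaussian predictors, with $r$ fixed. We impose no model on the covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and no relation between $p$ and the sample size $n$. The problem has a sharp threshold in $\Theta=n^{-1}\sum_{i>r}\lambda_i^2/(\lambda_r-\lambda_i)^2$.

We construct a gap-weighted F-test with a slowly growing screening constant. Its level is asymptotically controlled uniformly over all covariance matrices. If $\limsup\Theta<1$ and $1-\lambda_{r+1}/\lambda_r\gg n^{-1/2}$, we find its exact limiting power and prove that it is asymptotically maximin, even when PCA is inconsistent. If $\liminf\Theta>1$, or if the relative gap is $O(n^{-1/2})$, no uniformly valid test consistently detects an effect that enters the leading components only through the $r$th, however strong it is. The boundary case $\Theta\to1$ is covered for the level only.

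*Keywords:* principal component regression, high dimension, uniform validity, maximin test, phase transition.

## 1. Introduction

Let the columns of the $p\times(n+1)$ matrix $X$ be a sample from $N_p(\mu_X,\Sigma)$, and let the response satisfy

$$y=\beta_0\mathbf 1_{n+1}+X^T\beta+\epsilon, \tag{1}$$

where $\epsilon\sim N(0,\sigma^2I_{n+1})$ is independent of $X$. Write $\lambda_1\ge\dots\ge\lambda_p>0$ for the eigenvalues of $\Sigma$ and $P=(u_1,\dots,u_p)$ for its eigenvectors. Split $P=(P_1,P_2)$ after column $r$. Principal component regression (PCR) presupposes that the response is related to $X^TP_1$. We therefore test

$$H:\ P_1^T\beta=0\text{ for some choice of }P_1\qquad\text{versus}\qquad K:\ H\text{ is false}. \tag{2}$$

The choice matters only if $\lambda_r=\lambda_{r+1}$. In particular, $H$ holds whenever $\Sigma$ is spherical.

The manuscript [1] raised this problem for spiked covariance matrices, and its null hypothesis is contained in $H$. It identified three obstacles to the classical F-test on the sample components. The regression is endogenous, $P_1$ may be poorly estimated or not exist, and one cannot tell whether the estimate is good enough. It proposed a generalized likelihood ratio test in the sense of [2]. Its level guarantee needs $\lambda_{r+1}=\dots=\lambda_p$, spikes that are absent or much larger than $\sqrt p$, and $\|P_2^T\beta\|^2$ either much smaller than $n/p$ or much larger than $p/n$. With an unknown tail eigenvalue it also needs $n\ll p\ll n^2$.

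We treat (2) for fixed $r$ without these restrictions. Put

$$\Theta=\frac1n\sum_{i>r}\frac{\lambda_i^2}{(\lambda_r-\lambda_i)^2},\qquad \kappa=\frac{\lambda_r}{\lambda_r-\lambda_{r+1}}, \tag{3}$$

both infinite if $\lambda_r=\lambda_{r+1}$. There are three conclusions.

1. Reweighting the residuals removes the endogeneity, and the sample eigenvalues show when the chi-square approximation can be trusted. The error bound for the level is free of $n,p,\Sigma,\beta$ and $\sigma$ (Theorem 1).
2. If $\limsup\Theta<1$ and $\kappa^2=o(n)$, the test, with a slowly growing screening constant, has an explicit limiting power and is asymptotically maximin. Knowing the whole spectrum would not improve the maximin power (Theorems 2 and 3).
3. If $\liminf\Theta>1$ or $\liminf\kappa^2/n>0$, no valid test is consistent against any $\beta$ orthogonal to $u_1,\dots,u_{r-1}$. For $r=1$ this means against any alternative at all (Theorem 4).

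Gap-weighted variances for eigenvectors go back to Anderson [3]. His test can fail for small gaps even when $p$ is fixed [4]. For general $\Sigma$, efficient inference on linear functionals of an eigenvector is available when the effective rank is $o(n)$ and the population gap is bounded below [5]. The recent analysis [6] also works with effective rank $o(n)$.

The closest work is that of Bao, Ding, Wang and Wang [7]. They test hypotheses on eigenspaces when $p\asymp n$, $\Sigma$ is the identity plus a finite-rank matrix, and the spikes are assumed supercritical. They allow non-Gaussian data and spikes closer to the threshold than Theorem 2 does, and the weights in our $V_l$ below appear in their expansion. Related limit theorems are given in [8] and, for generalized spiked models, in [9, 10]. These results assume a population separation condition, whereas our level guarantee assumes none. In the proportional regime, [11] tests for supercriticality and [12] computes the risk of PCR.

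The condition $\Theta<1$ is known as the condition for an outlying sample eigenvalue [13, 14]. We show that it also limits what any valid test of (2) can do, for every spectrum.

## 2. New Test

Let $W$ be an $(n+1)\times n$ matrix whose columns are orthonormal and orthogonal to $\mathbf 1_{n+1}$. From now on $X$ and $y$ denote the centered data $XW$ and $W^Ty$. Let $G=X^TX$ have eigenvalues $\mu_1\ge\dots\ge\mu_n$, zeros included, and orthonormal eigenvectors $v_1,\dots,v_n$. The classical F-test compares $(v_l^Ty)^2$, $l\le r$, with the plain average of $(v_j^Ty)^2$, $j>r$.

To see which average is needed, take $r=1$. Then $G=G_0+\lambda_1z_1z_1^T$, where $z_1$ is standard normal and, under $H$, independent of $(G_0,y)$. The vector $v_1$ is proportional to $Rz_1$, where $R=(\mu_1I-G_0)^{-1}$. If $\mu_1$ were fixed, $v_1^Ty$ would be nearly normal with variance $y^TR^2y/\operatorname{tr}R^2$. This suggests

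$$\hat\sigma_l^2=\frac{\sum_{j>r}(v_j^Ty)^2(\mu_l-\mu_j)^{-2}}{\sum_{j>r}(\mu_l-\mu_j)^{-2}},\qquad T=\sum_{l=1}^r\frac{(v_l^Ty)^2}{\hat\sigma_l^2}, \tag{4}$$

with $T=\infty$ if some $\hat\sigma_l$ vanishes. The effective number of residuals in (4) is

$$\hat N=\sum_{j>r}\Big(\frac{\mu_r-\mu_{r+1}}{\mu_r-\mu_j}\Big)^2. \tag{5}$$

Let $\chi^2_{r,\alpha}$ be the upper $\alpha$ quantile of $\chi_r^2$, with $0<\alpha<1$. Given a screening constant $N_0$, we reject $H$ when

$$\hat N\ge N_0\quad\text{and}\quad T>\chi^2_{r,\alpha}. \tag{6}$$

## 3. Main Results

**Assumption 1.** *Model (1) holds, $\Sigma$ is positive definite, $1\le r<\min(n,p)$, and $\sigma>0$ or $P_2^T\beta\neq0$. In limit statements $n\to\infty$, $r$ is fixed, and $p,\Sigma,\beta,\sigma$ may depend on $n$ in any way.*

**Theorem 1.** *Suppose Assumption 1 and $H$ hold. There is a constant $C_r$, depending only on $r$, such that for all $N_0\ge1$ and $t\ge0$,*

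$$\Pr(T>t,\ \hat N\ge N_0)\le\Pr(\chi_r^2>t)+C_rN_0^{-1/3}, \tag{7}$$

$$|\Pr(T>t)-\Pr(\chi_r^2>t)|\le\Pr(\hat N<N_0)+C_rN_0^{-1/3}. \tag{8}$$

*The same bounds hold without the linear model, provided that $X$ is Gaussian as above, $y\ne0$ almost surely, and $X^TP_1$ is independent of $(y,X^TP_2)$.*

**Remark 1.** For any $N_0\to\infty$, test (6) has asymptotic level $\alpha$ uniformly over $H$. We do not compute $C_r$. The response may be nonlinear, heteroscedastic or heavy-tailed. Taking $y=X^Ta$ gives a uniformly valid test that a given direction $a$ is orthogonal to the principal subspace.

**Assumption 2.** *$\limsup\Theta<1$ and $\kappa^2/n\to0$.*

Let $\tau_i=\lambda_i^{1/2}u_i^T\beta$. For $l\le r$ define

$$D_l=n-\sum_{i>r}\frac{\lambda_i^2}{(\lambda_l-\lambda_i)^2},\qquad V_l=\sigma^2+\sum_{i>r}\frac{\lambda_l^2\tau_i^2}{(\lambda_l-\lambda_i)^2},\qquad \Delta^2=\sum_{l=1}^r\frac{D_l\tau_l^2}{V_l}. \tag{9}$$

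**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $N_0\to\infty$ with $N_0=o(n/\kappa^2)$. Then the rejection probability of test (6) is*

$$\Pr\big(\chi_r^2(\Delta^2)>\chi^2_{r,\alpha}\big)+o(1), \tag{10}$$

*where $\chi_r^2(\Delta^2)$ is noncentral chi-square with noncentrality $\Delta^2$.*

**Remark 2.** The leading $r$ eigenvalues may be tied or of different orders. The choice $N_0=\log n$ works whenever $\kappa^2\log n=o(n)$. For a flat tail $\lambda$, the inequality $\Theta<1$ reads $\lambda_r/\lambda-1>\sqrt{(p-r)/n}$, while [1] requires $\lambda_r\gg\sqrt p$. In the setting of [1], $\Delta^2$ is equivalent to the noncentrality of the F-test that knows $P_1$.

**Remark 3.** For $r=1$, under $H$ and Assumption 2, the proof shows that the classical F statistic behaves as $\chi_1^2$ multiplied by $V_1/(\sigma^2+\sum_{i>1}\tau_i^2)$. This factor can equal $\kappa^2$, so the size of the F-test can tend to one.

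In the next two theorems a test is any function of the centered data with values in $[0,1]$. Known means would only replace $n$ by $n+1$.

**Theorem 3.** *Under Assumption 1, take eigenvalues satisfying Assumption 2, a noise level $\sigma>0$ and a constant $\Delta_0>0$. Let $\varphi_n$ be tests, which may depend on all of these, whose rejection probability at $\beta=0$ is at most $\alpha+o(1)$ uniformly in $P$. Then*

$$\limsup_n\ \inf\{E\varphi_n:\ P\text{ orthogonal},\ P_2^T\beta=0,\ \Delta=\Delta_0\}\le\Pr\big(\chi_r^2(\Delta_0^2)>\chi^2_{r,\alpha}\big).$$

*Hence test (6), with $N_0$ as in Theorem 2, is asymptotically maximin against $\{\Delta\ge\Delta_0\}$.*

**Remark 4.** If $r=1$ and $P_2^T\beta=0$, not knowing the component costs exactly the fraction $\Theta$ of the sample. Validity over all of $H$ costs nothing further. We do not claim optimality for each fixed nonzero $P_2^T\beta$ separately.

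**Theorem 4.** *Suppose Assumption 1 holds, and either $\liminf\Theta>1$ or $\liminf\kappa^2/n>0$. Let $u_l^T\beta=0$ for $l<r$, with $\beta$ and $\sigma$ otherwise arbitrary. If $\sup_HE\varphi_n\le\alpha+o(1)$, then $\limsup E_{\Sigma,\beta,\sigma}\varphi_n<1$.*

**Remark 5.** Theorem 4 does not depend on admitting ties in $H$. A tie is removed by adding a small multiple of $P_1P_1^T$ to the null covariance, which changes the law arbitrarily little.

## 4. Appendix

The constants $c,C>0$ depend only on $r$ (on $k$ in Lemma 3). In limit arguments they may also depend on the fixed constants in the hypotheses. Matrix inequalities refer to the positive semidefinite order.

The vectors $z_i=\lambda_i^{-1/2}X^Tu_i$ are independent $N(0,I_n)$. Put $b_i=1/\lambda_i$, $B=\operatorname{diag}(b_1,\dots,b_r)$, $Z=(z_1,\dots,z_r)$ and $\tau=(\tau_1,\dots,\tau_r)^T$. Then

$$G=G_0+ZB^{-1}Z^T,\qquad G_0=\sum_{i>r}\lambda_iz_iz_i^T,\qquad y=y_0+Z\tau, \tag{11}$$

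where $Z$ is independent of $(G_0,y_0)$. In Theorem 1 we have $\tau=0$ and $y_0=y$.

Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $G_0$, and define

$$R(x)=(xI-G_0)^{-1},\quad m(x)=\operatorname{tr}R(x),\quad s(x)=\operatorname{tr}R(x)^2,\quad N(x)=(x-\nu_1)^2s(x).$$

On $(\nu_1,\infty)$, $N$ is nondecreasing, and $m$ is convex and decreases from $\infty$ to $0$. Let $\theta(t)$ be the inverse of $m$ there. This is the soft spectral edge used in [15]. The proof of Theorem 1 separates two circumstances according to the size of

$$N_*=N(\theta(b_r)),$$

which is a function of $G_0$.

### 4.1. Lemmas

**Lemma 1.** *We have $\mu_{j+r}\le\nu_j\le\mu_j$. If $x$ is not an eigenvalue of $G_0$, then $\#\{\mu_j>x\}-\#\{\nu_j>x\}$ is the number of positive eigenvalues of $Z^TR(x)Z-B$. For $x,x'>\nu_1$ and any matrix $M$,*

$$\|(R(x')-R(x))M\|_F\le\frac{|x-x'|}{x'-\nu_1}\|R(x)M\|_F, \tag{12}$$

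$$|m(x)-m(x')|\ge\max\Big\{\frac{s(x)}2\min(|x-x'|,x-\nu_1),\ \frac{|x-x'|\,m(x)m(x')}n\Big\}. \tag{13}$$

*Proof.* The first claim is Weyl's inequality. For the second, compute the inertia of $\begin{pmatrix}xI-G_0&Z\\Z^T&B\end{pmatrix}$ from each of its two Schur complements. The rest follows from $R(x')-R(x)=(x-x')R(x)R(x')$. For (13), use also $R(x')\ge\min\{1,\frac{x-\nu_1}{x'-\nu_1}\}R(x)$ and Chebyshev's sum inequality. $\square$

**Lemma 2.** *Let $M$ be a fixed $n\times n$ matrix and $a_i$ fixed numbers. Then*

*(a) $\Pr(\|Z^TMZ-(\operatorname{tr}M)I\|>t\|M\|_F)\le Ce^{-ct}$;*

*(b) $\Pr(z_1^TMz_1\ge\operatorname{tr}M)\ge c$;*

*(c) $E\|\sum a_i(z_iz_i^T-I)\|^2\le C(n\sum a_i^2+n^2\max a_i^2)$.*

Part (a) is the Hanson–Wright inequality, and (c) is Bernstein's inequality on a net of the sphere; see [16]. Part (b) holds because a centered Gaussian quadratic form has kurtosis at most 15.

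The next lemma is the key to uniform validity. The quantity $1/s_1$ below is essentially the usual estimator of a spike [17]. The lemma says that a well separated sample eigenvalue requires a population eigenvalue about that large or larger, whatever the spectrum.

**Lemma 3.** *Let $f_i\sim N(0,b_i^{-1}I_n)$ be finitely many independent vectors with $b_i\ge b>0$. Let $A=\sum f_if_i^T$ have eigenvalues $\nu_1\ge\dots\ge\nu_n$, and fix $1\le k<n$. When $\nu_k>\nu_{k+1}$, put $\rho_j=(\nu_k-\nu_j)^{-1}$ for $j>k$, $s_a=\sum_{j>k}\rho_j^a$ and $q=\sqrt{s_2}$. Then for all $L>0$,*

$$\Pr(\nu_k>\nu_{k+1},\ q>2L\rho_{k+1},\ s_1<b-4Lq)\le C/L. \tag{14}$$

*Proof.* We may take $L$ large. The event is open. By adding $n$ vectors of vanishing variance and using Fatou's lemma, we may assume that the eigenvalues are almost surely simple.

*Step 1: identities.* Fix $i$, and let $\pi_j$ be the squared coordinate of $f_i$ along the $j$th eigenvector of $A$. Let $\Phi$ have the eigenvectors of $A$ and eigenvalues $\phi_j(\nu)$. Gaussian integration by parts gives $b_iEf_i^T\Phi f_i=E\operatorname{div}_{f_i}(\Phi f_i)$. First-order perturbation theory turns this into an identity of Stein–Haff type [18]:

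$$E\sum_j\pi_j\Big[b_i\phi_j-2\partial_j\phi_j-\sum_{l\ne j}\frac{\phi_j-\phi_l}{\nu_j-\nu_l}\Big]=E\sum_j\phi_j,\qquad\partial_j=\frac{\partial}{\partial\nu_j}. \tag{15}$$

Let $h\ge0$ be a function of $\nu_k,\dots,\nu_n$. Each $h$ used below vanishes unless $b-s_1\ge Lq$, which forces $\nu_k-\nu_{k+1}\ge L/b$. The matrices $\Phi$ are then locally Lipschitz in $A$, with polynomially bounded derivatives. So (15) is valid and all expectations are finite.

Put $t=t_i=b_i-s_1$, $Q_0=k^{-1}\sum_{l\le k}\pi_l$ and $Q_a=\sum_{j>k}\pi_j\rho_j^a$ for $a\ge1$. Take $\phi_j=(h/k)1\{j\le k\}$. Since $(\nu_l-\nu_j)^{-1}\le\rho_j$ for $l\le k<j$,

$$E\,htQ_0\le E\,h(1+Q_1)+2E\,\pi_k|\partial_kh|. \tag{16}$$

Next take $\phi_j=h\rho_j^a1\{j>k\}$ for $a=1,2,3$. We have $(\rho_j^a-\rho_l^a)/(\nu_j-\nu_l)=\sum_{e=1}^a\rho_j^{a+1-e}\rho_l^e$ and $\rho_j\le q$. Hence

$$E\,h\Big[tQ_a-s_a-\sum_{e=2}^as_eQ_{a+1-e}+U_a+O(qQ_a)\Big]=2E\sum_{j>k}\pi_j\rho_j^a\partial_jh. \tag{17}$$

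Here $U_a=\sum_{l\le k<j}\pi_l\rho_j^a/(\nu_l-\nu_j)$, so that $s_{a+1}\pi_k\le U_a\le ks_{a+1}Q_0$.

*Step 2: weights.* Define

$$\Gamma=\sum_{i'}b_{i'}t_{i'}^{-3},\quad\omega=\frac{b_it^{-3}}{\Gamma},\quad Y_0=\frac{t^2Q_0}{b_i},\quad Y_1=\frac{t(1+Q_1)}{b_i},\quad Y_2=\frac{t^2Q_2}{b_is_2}.$$

The weights $\omega$ sum to one over $i$. Let $J$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$J_a=J\Big(\frac{b-s_1}{Lq}-a\Big),\qquad J_*=J_3\,J\Big(\frac q{L\rho_{k+1}}-1\Big),\qquad\bar\omega=EJ_1\omega,$$

and $\Omega=\{b-s_1\ge3Lq,\ q\ge L\rho_{k+1}\}$. Then $J_*=1$ on the event in (14), $J_*=0$ off $\Omega$, and $J_1=J_2=1$ on $\Omega$.

Where $J_1>0$ we have $t\ge Lq$ and $|\partial_js_1|\le q^2$. So the logarithms of $t,s_a,\rho_{k+1},\Gamma$ and $\omega$ have partial derivatives $O(q)$. Also $|\partial_jJ_2|\le CqJ_1$ and $|\partial_jJ_*|\le Cq1_\Omega$. Finally, $\partial_jJ_1\le0$ for $j>k$.

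*Step 3: upper bounds.* Use (17) with $a=1$ and $h=J_1\omega/b_i$. Here $\partial_jh\le Cqh$ for $j>k$, and $tQ_1-s_1=b_i(Y_1-1)$. Thus

$$EJ_1\omega(Y_1-1+s_2\pi_k/b_i)\le(C/L)EJ_1\omega Y_1.$$

It follows that $EJ_1\omega Y_1\le2\bar\omega$ and $EJ_1\omega s_2\pi_k/b_i\le\bar\omega$.

Use (16) with $h=J_2^2\omega t/b_i$. Its derivative term satisfies

$$2\pi_k|\partial_kh|\le CJ_1J_2\,\omega qt\pi_k/b_i\le\tfrac12J_2^2\omega Y_0+CJ_1\omega s_2\pi_k/b_i.$$

Hence $EJ_2^2\omega Y_0\le C\bar\omega$.

Use (17) with $a=2$ and $h=J_2^2\omega t/(b_is_2)$. As $U_2\ge0$ and $Q_2\le qQ_1$, we get $EJ_2^2\omega Y_2\le CEJ_1\omega Y_1$. Altogether,

$$E1_\Omega\,\omega(Y_0+Y_1+Y_2)\le C\bar\omega. \tag{18}$$

*Step 4: a lower bound.* Use (17) with $a=1$, $h=J_*\omega/b_i$, and with $a=2$, $h=J_*\omega t/(b_is_2)$. Since $q/t\le1/L$ and $s_3\le qs_2$, the terms containing $U_a$, $qQ_a$ or $\partial_jh$ are bounded by $(C/L)1_\Omega\omega(Y_0+Y_1+Y_2)$. By (18), both $EJ_*\omega(Y_1-1)$ and $EJ_*\omega(Y_2-Y_1)$ are $O(\bar\omega/L)$. Therefore

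$$EJ_*\omega\le EJ_*\omega Y_2+C\bar\omega/L. \tag{19}$$

*Step 5: summation.* Let $h=J_*\omega t^2/(b_is_2^2)=J_*/(t\Gamma s_2^2)$. Combine (17) for $a=3$ with (16) for the function $hs_3$. This gives

$$EJ_*\omega Y_2=E\,hs_2Q_2\le E\frac{J_*(Q_3-s_3Q_0)}{\Gamma s_2^2}+CE1_\Omega\frac{\omega t^2}{b_is_2^2}\,q(Q_3+s_3Q_0).$$

On $\Omega$ we have $Q_3\le qQ_2/L$ and $s_3\le qs_2/L$. So the last term is at most $C\bar\omega/L$, by (18).

Now sum over $i$. The factor $J_*/(\Gamma s_2^2)$ does not depend on $i$, and $\pi_j$ sums to $\nu_j$. Moreover,

$$\sum_i(Q_3-s_3Q_0)=\sum_{j>k}\rho_j^3\Big(\nu_j-\frac1k\sum_{l\le k}\nu_l\Big)\le0.$$

With (19) and $\sum_i\bar\omega\le1$, we obtain $EJ_*\le C/L$. $\square$

In the last lemma all sums run over $i>r$, and the scale is chosen so that $\lambda_{r+1}<1$.

**Lemma 4.** *Put $w_i(t)=(b_i-t)^{-1}$, $\psi(t)=n/t+\sum w_i(t)$ and $D=-\psi'(1)$. Suppose $\liminf D/n>0$. Let $\kappa\ge1+\max w_i(1)$ be any sequence with $\kappa^2=o(n)$, and put $\ell=n/\kappa$. There is $c>0$ such that, for deterministic $t$ with $|t-1|\le c/\kappa$,*

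$$\theta(t)=\psi(t)+o_P(\ell),\qquad s(\theta(t))=\frac{1+o_P(1)}{|\psi'(t)|}. \tag{20}$$

*In particular, $\Pr(\nu_1\le\psi(1)-c'\ell)\to1$ for some $c'>0$. Let $y_0=\sum\tau_iz_i+\sigma z_0$, with $z_0$ an independent $N(0,I_n)$ vector, and suppose $V=\sigma^2+\sum\tau_i^2(1-\lambda_i)^{-2}>0$. Then*

$$\|R(\theta(1))y_0\|^2=(1+o_P(1))V/D. \tag{21}$$

*Proof.* For $|t-1|\le a/\kappa$ with $a\le1/2$, we have $w_i(t)=w_i(1)(1+O(a))$ and $\psi'(t)=-D+O(an)$. We work in such a neighborhood, on which $-\psi'\asymp n$ and $\sum w_i(t)^2\le2n$, and shrink it finitely many times. Note that $\sqrt n=o(\ell)$.

*Step 1: upper bound.* We use the Gaussian comparison method of [19]. Let $Z_2=(z_{r+1},\dots,z_p)$, and let $\gamma,g,g'$ be independent standard normal, of dimensions $1,n,p-r$. On $\{\|v\|=1,\ \sum b_ix_i^2=1\}$ compare the processes

$$v^TZ_2x+\gamma\|x\|\qquad\text{and}\qquad\|x\|g^Tv+g'^Tx.$$

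Their variances agree, and the first covariance exceeds the second by $(\|x\|\|\tilde x\|-x^T\tilde x)(1-v^T\tilde v)\ge0$. By Slepian's inequality the first maximum is stochastically smaller. By Cauchy–Schwarz, the square of the second process is at most $\|g\|^2/t+\sum w_i(t)g_i'^2$. Restricting to $\gamma\ge0$ gives, for $0<t<\min b_i$,

$$\Pr(\nu_1>\xi)\le2\Pr\Big(\|g\|^2/t+\sum w_i(t)g_i'^2>\xi\Big). \tag{22}$$

Apply (22) at $t-n^{-1/2}$ to $G_0+zz^T/t$, where $z$ is a new standard normal vector. The dominating variable has mean $\psi(t)+O(\sqrt n)$ and variance $O(n)$. By Lemma 2(b), the top eigenvalue of this matrix is at least $\theta(t)$ with conditional probability at least $c$, given $G_0$. Hence

$$\theta(t)\le\psi(t)+O_P(\sqrt n). \tag{23}$$

*Step 2: lower bound.* Put $x=\psi(t)$, $t'=t+c/\kappa$ and $h=(x-\psi(t'))/3\asymp\ell$. With $J$ as in Lemma 3, let $J_0=J((x-h-\theta(t'))/h)$. By (23), $\Pr(J_0=1)\to1$. Also $J_0$ vanishes off $\mathcal E=\{\theta(t')\le x-h\}$.

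On $\mathcal E$ write $R=R(x)$ and $m=m(x)$, so that $0\le R\le I/h$ and $m\le t'$. Let $R_{(i)}$ and $m_{(i)}$ be the same quantities with $z_i$ deleted, and let $M_i=z_i^TR_{(i)}z_i<b_i$. The Sherman–Morrison formula and convexity give, with $w_i=w_i(t)$,

$$xm-n=\sum\frac{M_i}{b_i-M_i}\ge\sum\big[tw_i+b_iw_i^2(M_i-t)\big].$$

Since $xt-n=t\sum w_i$ and $x-\sum b_iw_i^2=t|\psi'(t)|$, this reads

$$t|\psi'(t)|(m-t)\ge\sum b_iw_i^2(M_i-m). \tag{24}$$

We have $R_{(i)}z_i=(1-\lambda_iM_i)Rz_i$, and hence $0\le m-m_{(i)}\le\lambda_iM_i/h$. Further, $\nabla_{z_i}\theta(t')=2\lambda_iSz_i$ with $S=R(\theta(t'))^2/s(\theta(t'))$. This matrix commutes with $R$ and satisfies $0\le S\le I$, so $0\le z_i^TR_{(i)}Sz_i\le M_i$. Integration by parts in $z_i$ now yields

$$|EJ_0(M_i-m_{(i)})|=|E\,z_i^TR_{(i)}\nabla_{z_i}J_0|\le C\lambda_ih^{-1}E1_{\mathcal E}M_i.$$

The event $\mathcal E$ implies the same event with $z_i$ deleted, on which $m_{(i)}\le t'$. Thus $E1_{\mathcal E}M_i\le t'$, and (24) gives $E\kappa J_0(m-t)\ge-C\kappa/h\to0$.

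The positive part of $\kappa J_0(m-t)$ is bounded, and it tends to zero in probability by (23). So the negative part tends to zero in mean. We have shown that $m(\psi(t))=t+o_P(1/\kappa)$.

Monotonicity gives the first part of (20). By convexity, $s(\theta(t))=-m'(\theta(t))$ lies between the absolute secant slopes of $m$ towards $\theta(t\pm a/\kappa)$. Letting $n\to\infty$ and then $a\to0$ gives the second part. The bound on $\nu_1$ follows from $\nu_1<\theta(1+c/\kappa)$.

*Step 3: the response.* Let $F(t)=t\sigma^2+\sum t\tau_i^2/(1-t\lambda_i)$. Then $F'(t)=V(1+O(a))$ for $|t-1|\le a/\kappa$. The matrix $G_0+y_0y_0^T/F(t)$ is a Gaussian Gram matrix with population covariance

$$\operatorname{diag}(\lambda_{r+1},\dots,\lambda_p,0)+\bar\tau\bar\tau^T/F(t),\qquad\bar\tau=(\tau_{r+1},\dots,\tau_p,\sigma)^T.$$

By the choice of $F$, the largest population eigenvalue is $1/t$. The others interlace $\lambda_{r+1},\dots,\lambda_p,0$. They therefore satisfy the hypotheses with the same $\kappa$, and their function $\psi$ differs from ours by $O(\kappa)=o(\ell)$.

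Let $\tilde R$ and $\tilde\theta$ be built from these other components. The top sample eigenvalue $x(t)$ solves $z^T\tilde R(x)z=t$, with $z$ an independent standard normal vector. By (20) and Lemma 2(a), $z^T\tilde R(\tilde\theta(t'))z=t'+O_P(n^{-1/2})$ for deterministic $t'$ in our neighborhood. Monotonicity gives $x(t)=\psi(t)+o_P(\ell)$.

With probability tending to one, $x(t)>\nu_1$, and then $y_0^TR(x(t))y_0=F(t)$. The function $y_0^TR(x)y_0$ is convex with derivative $-\|R(x)y_0\|^2$. Its secants through $x(1+2a/\kappa),x(1+a/\kappa)$ and through $x(1-a/\kappa),x(1-2a/\kappa)$ lie on the two sides of $\theta(1)$. Both have slope $-(V/D)(1+O(a)+o_P(1))$. This proves (21). $\square$

### 4.2. Circumstance 1: $N_*$ is large

Condition on $(G_0,y_0)$ and assume $N_*\ge C$. Neither $H$ nor Assumption 2 is used until (30). We start from the usual eigenvector equation for a finite-rank perturbation [20]. For $l\le r$ put

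$$\theta_l=\theta(b_l),\quad d_l=\theta_l-\nu_1,\quad R_l=R(\theta_l),\quad q_l=\|R_l\|_F,\quad\bar\sigma_l=\frac{\|R_ly_0\|}{q_l},\quad\delta_l=\frac{b_l\tau_l}{\|R_ly_0\|}.$$

Let $\eta=N_*^{-1/2}$ and $\zeta=\eta n\max_l\lambda_l^2q_l^2$. Then $(d_lq_l)^{-1}\le\eta\le\zeta$. We write $\tilde O(a)$ for a quantity of norm at most $C(\log N_*)^Ca$, outside an event of conditional probability at most $C/N_*$. Let $\Pi=\sum_{l\le r}v_lv_l^T$.

#### 4.2.1. Step 1: eigenvalues

Take $x_\pm=\theta_l\pm(\log N_*)^3/q_l$. By (13) and Lemma 2(a), $Z^TR(x_-)Z>b_lI>Z^TR(x_+)Z$ outside an event of probability $C/N_*$. Lemma 1 then gives $x_-<\mu_l\le x_+$.

By (12), replacing $R(\mu_l)$ by $R_l$ causes a relative error $\tilde O(\eta)$. Since $\|R_l^2\|_F\le\eta q_l^2$, Lemma 2(a) and the resolvent identity give

$$Z^TR(\mu_l)^2Z=q_l^2(I+\tilde O(\eta)),\qquad Z^TR(\mu_l)Z=b_lI+\tilde O(q_l). \tag{25}$$

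#### 4.2.2. Step 2: eigenvectors

Let $o_l=q_lB^{-1}Z^Tv_l$, with entries $o_{lk}$. The eigenvector equation says that $v_l=R(\mu_l)Zo_l/q_l$, and so $Bo_l=Z^TR(\mu_l)Zo_l$. By (25), $\|o_l\|\le2$ and $(b_k-b_l)o_{lk}=\tilde O(q_l)$. Put $\gamma_{lk}=\min(1,|\theta_k-\theta_l|/d_l)$. The two bounds in (13) give

$$\gamma_{lk}o_{lk}=\tilde O(\eta),\qquad o_{lk}|\theta_k-\theta_l|/d_k=\tilde O(\zeta). \tag{26}$$

Define $a_l=R_ly_0/\|R_ly_0\|$ and $e_k=R_kz_k/q_k$. By (12), both $\|a_l-a_k\|$ and $\|R_l/q_l-R_k/q_k\|_F$ are at most $2\gamma_{lk}$. With (26), it follows that

$$v_l=\sum_ko_{lk}e_k+\tilde O(\eta).$$

As $\|R_k/q_k\|\le\eta$, we have $e_k^Te_l=1\{k=l\}+\tilde O(\eta)$ and $e_k^Ta_l=\tilde O(\eta)$. Hence the matrix $(o_{lk})$ is within $\tilde O(\eta)$ of an orthogonal matrix, and $\Pi a_l=\tilde O(\eta)$.

#### 4.2.3. Step 3: numerators

Let $g_k=z_k^Ta_k$. Then $g=(g_1,\dots,g_r)^T$ is exactly $N(0,I_r)$. Expand

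$$R(\mu_l)y_0/\|R_ly_0\|=\sum_{j\ge0}(\theta_l-\mu_l)^jR_l^ja_l.$$

Outside an event of probability $C/N_*$, we have $|z_k^T(d_lR_l)^ja_l|\le j\log N_*$ for all $j\ge1$. Since $(\theta_l-\mu_l)/d_l=\tilde O(\eta)$,

$$z_k^TR(\mu_l)y_0/\|R_ly_0\|=z_k^Ta_l+\tilde O(\eta)=g_k+\tilde O(\gamma_{lk}+\eta).$$

The signal term is $v_l^TZ\tau/\bar\sigma_l=\sum_ko_{lk}\delta_k\|R_ky_0\|/\|R_ly_0\|$. By (12), the last ratio differs from one by at most $|\theta_k-\theta_l|/d_k$. So (26) gives

$$v_l^Ty/\bar\sigma_l=o_l^T(g+\delta)+\tilde O(\eta+\zeta\|\delta\|). \tag{27}$$

#### 4.2.4. Step 4: denominators

Let $\hat R(x)=\sum_{j>r}v_jv_j^T/(x-\mu_j)$, so that $\hat\sigma_l=\|\hat R(\mu_l)y\|/\|\hat R(\mu_l)\|_F$. Interlacing gives

$$s(\mu_l)-r(\mu_l-\nu_1)^{-2}\le\|\hat R(\mu_l)\|_F^2\le s(\mu_l).$$

Thus $\|\hat R(\mu_l)\|_F=q_l(1+\tilde O(\eta))$. As $\mu_{r+1}\le\nu_1$, we also get $\hat N\ge N_*/2$ outside the exceptional event.

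Choose $x\in[\theta_l,\theta_l+d_l]$, depending only on $G_0$, at distance at least $d_l/(2r+2)$ from every $\theta_k$. Let $M=B-m(x)I$. By (13),

$$|M_{kk}|\ge c\max\{q_l/\eta,\ |x-\theta_k|b_kb_l/n\}.$$

Hence $B-Z^TR(x)Z=M(I+\tilde O(\eta))$. Apply $\hat R(x)$ to the identity $(xI-G)R(x)Z=ZB^{-1}(B-Z^TR(x)Z)$. We obtain

$$\hat R(x)ZB^{-1}=(I-\Pi)R(x)Z(B-Z^TR(x)Z)^{-1}.$$

Since $\hat R(\mu_l)^2\le16\hat R(x)^2$ and $\|R(x)Z\|\le2q_l$, it follows that

$$\|\hat R(\mu_l)ZB^{-1}\xi\|\le Cq_l\|M^{-1}\xi\|\qquad\text{for all }\xi\in\mathbb R^r. \tag{28}$$

With $h=R(\mu_l)y_0$ we have the exact decomposition

$$\hat R(\mu_l)y=(I-\Pi)h+\hat R(\mu_l)ZB^{-1}(Z^Th+B\tau).$$

By Step 2, the first term has norm $\|R_ly_0\|(1+\tilde O(\eta))$. By Step 3, $Z^Th=\tilde O(\|R_ly_0\|)$. By (12), $|b_k\tau_k|\le|\delta_k|(1+|x-\theta_k|/d_k)\|R_ly_0\|$. Inserting these bounds in (28) gives

$$\hat\sigma_l/\bar\sigma_l=1+\tilde O(\eta+\zeta\|\delta\|). \tag{29}$$

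If $\tau=0$, then (27) and (29) give $\sqrt T=\|g\|+\tilde O(\eta)$. The density of $\|g\|$ is bounded, so

$$\sup_t|\Pr(T>t\mid G_0,y_0)-\Pr(\chi_r^2>t)|\le CN_*^{-1/3}. \tag{30}$$

### 4.3. Circumstance 2: $N_*$ is small

We may assume that $N_0$ is large. Put $M=(N_0-r)^{1/2}/(r+1)$. We show that

$$\Pr(\hat N\ge N_0,\ N_*<M^2/4)\le C/M. \tag{31}$$

At most $r$ of the $\nu_j$ exceed $\mu_{r+1}$. So $(\mu_{r+1},\mu_r)$ contains an interval $(x_0,x_1)$ of length $(\mu_r-\mu_{r+1})/(r+1)$ that is free of them. Let $k\le r$ be the number of $\nu_j\ge x_1$. Since $\nu_j\ge\mu_{j+r}$, the inequality $\hat N\ge N_0$ implies

$$\sum_{j>k}\Big(\frac{x_1-x_0}{x_1-\nu_j}\Big)^2\ge\frac{\hat N-r}{(r+1)^2}\ge M^2. \tag{32}$$

We bound the probability separately for each value of $k$.

#### 4.3.1. Step 1: $k=0$

Here $N(x_1)\ge M^2$. Let $x$ be the smallest point above $\nu_1$ with $N(x)=M^2$. It depends only on $G_0$, and on our event $\mu_r\ge x$.

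Put $d=x-\nu_1$. As $N(x-d/2)\ge M^2/4>N_*$, we have $\theta(b_r)<x-d/2$. Convexity gives $b_r\ge m(x)+M\sqrt{s(x)}/2$. By Lemma 2(a), $Z^TR(x)Z<b_rI$ with conditional probability at least $1-Ce^{-cM}$. The same inequality then holds slightly to the left of $x$, and Lemma 1 gives $\mu_r<x$. So this case has probability at most $Ce^{-cM}$.

#### 4.3.2. Step 2: $1\le k\le r$

Use the notation of Lemma 3 with $A=G_0$ and $b=b_r$. This is allowed because $\lambda_i\le\lambda_r$ for $i>r$.

The left side of (32) is nondecreasing in $x_1$, so $(\nu_k-x_0)q\ge M$. Hence $q\ge M\rho_{k+1}$ and $\mu_{r+1}<x$, where $x=\nu_k-M/(2q)$ depends only on $G_0$. At this point,

$$m(x)\ge s_1+Mq/2-2kq/M,\qquad s(x)\le5q^2.$$

By Lemma 3 with $L=M/16$, we may assume $s_1\ge b_r-Mq/4$, at a cost of $C/M$ in probability. Then $m(x)\ge b_r+Mq/8$. By Lemma 2(a), $Z^TR(x)Z>B$ with conditional probability at least $1-Ce^{-cM}$. In that case Lemma 1 puts $k+r\ge r+1$ eigenvalues of $G$ above $x$, which contradicts $\mu_{r+1}<x$. This proves (31).

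#### 4.3.3. Step 3: proof of Theorem 1

Integrate (30) over $\{N_*\ge M^2/4\}$. Together with (31), this gives (7). It also gives (8), because $\Pr(N_*<M^2/4)\le\Pr(\hat N<N_0)+C/M$. We used only that $y\neq0$ and that $Z$ is independent of $(G_0,y)$, so the last assertion follows too. $\square$

### 4.4. Power of the test

We prove Theorem 2. Apply Lemma 4 to $G_0/\lambda_l$, with $\kappa$ from (3). This gives

$$q_l^2=\frac{1+o_P(1)}{\lambda_l^2D_l},\qquad\bar\sigma_l^2=(1+o_P(1))V_l,\qquad\|\delta\|=(1+o_P(1))\Delta, \tag{33}$$

and $d_l\ge c\lambda_ln/\kappa$ with probability tending to one. Hence $\Pr(N_*\ge cn/\kappa^2)\to1$ and $\Pr(\hat N\ge N_0)\to1$. Also $\zeta=O_P(\eta)$, so the errors in (27) and (29) are $o_P(1+\Delta)$.

By passing to subsequences, assume that $\Delta$ is bounded or tends to infinity. In the first case $\sqrt T=\|g+\delta\|+o_P(1)$, and $\|g+\delta\|^2$ is conditionally $\chi_r^2(\|\delta\|^2)$. In the second case, the vector in (27) has norm $(1+o_P(1))\Delta$, while the ratios in (29) are $o_P(\Delta)$. So $T\to\infty$ in probability. In both cases (10) holds. $\square$

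### 4.5. Optimality

We prove Theorem 3, taking $\sigma=1$.

#### 4.5.1. Step 1: the remaining sample components

We first show that

$$\max_{j>r}E(\|Z^Tv_j\|^2\mid G)=o_P(n). \tag{34}$$

Let $f_i=\lambda_i^{1/2}z_i$ and $v=v_j$, with $j>r$. For $l\le r<i$, consider the rotation with derivative $(f_l,f_i)'=(f_i,-f_l)$. It preserves Lebesgue measure and $G$. The logarithmic derivative of the density along it is $(b_i-b_l)f_l^Tf_i$. Differentiating $(v^Tf_l)(v^Tf_i)$ and integrating by parts gives

$$w_{li}E[(v^Tf_l)^2-(v^Tf_i)^2\mid G]=E[(v^Tf_l)(v^Tf_i)f_l^Tf_i\mid G],\qquad w_{li}=(b_i-b_l)^{-1}.$$

Put $F=(f_1,\dots,f_r)$, $e=F^Tv$ and $S=\operatorname{diag}_l(\sum_{i>r}w_{li})$. Sum over $l$ and $i$, and use $G_0v=\mu_jv-Fe$ and $w_{li}\le w_{ri}$. We obtain

$$E[e^T(F^TF+S-\mu_jI)e\mid G]\le rE\Big[\Big\|\sum_{i>r}w_{ri}f_if_i^T\Big\|\ \Big|\ G\Big]=O_P(\lambda_r^2n\kappa).$$

The last bound is Lemma 2(c), since $w_{ri}\lambda_i\le\lambda_r^2\min(\kappa_i,\kappa_i^2)$ with $\kappa_i=\lambda_i/(\lambda_r-\lambda_i)$.

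Let $\xi=\|Z^TZ-nI\|$, so that $F^TF\ge(n-\xi)B^{-1}$. By Lemma 4 and $\mu_{r+1}\le\nu_1$, the $G$-measurable event $nB^{-1}+S-\mu_{r+1}I\ge c(n/\kappa)B^{-1}$ has probability tending to one. On this event,

$$c(n/\kappa)E[e^TB^{-1}e\mid G]\le E[\xi\,e^TB^{-1}e\mid G]+O_P(\lambda_r^2n\kappa).$$

Now $e^TB^{-1}e=\|B^{-1}Z^Tv\|^2$ and $ZB^{-1}Z^Tv=(\mu_jI-G_0)v$. Therefore

$$\lambda_r^2\|Z^Tv\|^2\le e^TB^{-1}e\le(\nu_1-\nu_n)^2\|(Z^TZ)^{-1}\|.$$

Lemma 2(c) gives $E(\nu_1-\nu_n)^2\le Cn^2\lambda_r^2$, and $E\xi\|(Z^TZ)^{-1}\|=O(n^{-1/2})$. By independence, the term containing $\xi$ is $O_P(\lambda_r^2n^{3/2})$, uniformly in $j$. So the left side of (34) is $O_P(\kappa\sqrt n)=o_P(n)$.

#### 4.5.2. Step 2: a least favorable prior

Take $P$ Haar distributed. Let $\mathbb Q_0$ be the resulting law of $(X,y)$ when $\beta=0$. Let $\mathbb Q_1$ be the law when $P_2^T\beta=0$ and $\tau_l=\Delta_0\omega_l/\sqrt{D_l}$, with $\omega$ independent and uniform on the unit sphere of $\mathbb R^r$.

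Given all the $z_i$, the law of $X$ depends only on $G$. So under $\mathbb Q_1$, given $X$, we have $y=a+\epsilon$, where $a=Z\tau$ is drawn from its conditional law given $G$.

By (12), (26) and (33),

$$v_l^Tz_k/\sqrt{D_k}=o_{lk}(q_k/q_l)(1+o_P(1))=o_{lk}+o_P(1).$$

Let $O$ be an orthogonal matrix nearest to $(o_{lk})$, and put $a_*=\Delta_0(v_1,\dots,v_r)O\omega$. Then $\Pi a-a_*=o_P(1)$. Given $G$, the vector $a_*$ is uniform on the sphere of radius $\Delta_0$ in the range of $\Pi$.

Let $\mathbb Q_*$ be the law with $a_*$ in place of $a$. Its likelihood ratio to $\mathbb Q_0$ increases with $\|\Pi y\|^2$. This statistic is $\chi_r^2$ under $\mathbb Q_0$ and $\chi_r^2(\Delta_0^2)$ under $\mathbb Q_*$. By the Neyman–Pearson lemma, it remains to show that $\mathbb Q_1-\mathbb Q_*\to0$ in total variation.

#### 4.5.3. Step 3: comparison of the two laws

Let $(a',a_*')$ be a conditionally independent copy of $(a,a_*)$ given $G$. The joint law of the $z_i$ is invariant under orthogonal maps of $\mathbb R^n$. So the law of $a$ given $G$ is invariant under each reflection $I-2v_jv_j^T$. By (34) and $\|\tau\|^2\le C/n$,

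$$E[(a^T(I-\Pi)a')^2\mid G]=\sum_{j>r}\big(E[(v_j^Ta)^2\mid G]\big)^2\le o_P(1)\,E[\|a\|^2\mid G]=o_P(1).$$

Hence $a^Ta'$ and $a^Ta_*'$ both equal $a_*^Ta_*'+o_P(1)$.

Replace $a$ by zero when $\|a\|>C$. For large $C$ this changes $\mathbb Q_1$ by $o(1)$. The squared $L^2(\mathbb Q_0)$ distance between the two likelihood ratios is then

$$E\big[e^{a^Ta'}-2e^{a^Ta_*'}+e^{a_*^Ta_*'}\big],$$

which tends to zero by bounded convergence. This proves the upper bound. Theorem 2 holds along every sequence of parameters, so test (6) attains the bound uniformly over $\{\Delta\ge\Delta_0\}$. $\square$

### 4.6. Below the threshold

We prove Theorem 4 by the second moment method, which was used for spherical noise in [21, 22]. Here the prior must be adapted to the spectrum.

Keep $\beta$, $\sigma$ and the first $r$ eigenpairs fixed. Modify $\Sigma$ on the span of $P_2$ so that its largest eigenvalue there becomes $\lambda_r$. The plane spanned by $u_r$ and the new eigenvector contains a unit vector $u$ orthogonal to $\beta$. Then $(u_1,\dots,u_{r-1},u)$ is a choice of $P_1$ for the modified matrix, so $H$ holds.

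The law of $y$ given $X$ is unchanged, so we need only compare the laws of $X$. If $\lambda_r=\lambda_{r+1}$, no modification is needed. Otherwise let $\kappa_i=\lambda_i/(\lambda_r-\lambda_i)$.

Suppose first that $\kappa^2\ge cn$. Replace $\lambda_{r+1}$ by $\lambda_r$. The likelihood ratio of this null law to the original law has second moment $(1-\kappa_{r+1}^{-2})^{-n/2}\le C$.

Suppose next that $\Theta\ge1+2c$. With independent random signs $\varsigma_i$, take

$$w=\sum_{i>r}\varsigma_i\Big(\frac{\lambda_i\kappa_i}{n\Theta}\Big)^{1/2}u_i,\qquad\Sigma'=\Sigma+ww^T.$$

Then $\sum_{i>r}(u_i^Tw)^2/(\lambda_r-\lambda_i)=1$, so $\Sigma'$ has the required eigenvalue. A sample from $\Sigma'$ is $X+wg^T$, with $g\sim N(0,I_n)$ independent.

Restrict the mixture over $(w,g)$ to $\mathcal A=\{\|g\|^2\le(1+c)n\}$, which removes mass $o(1)$. Let $(w',g')$ be an independent copy. The second moment of the restricted likelihood ratio is at most

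$$E1_{\mathcal A}\exp(w^T\Sigma^{-1}w'\cdot g^Tg')\le E1_{\mathcal A}\exp\Big(\frac{(g^Tg')^2}{2n\Theta}\Big)\le\Big(1-\frac{1+c}{1+2c}\Big)^{-1/2}.$$

In both cases the Cauchy–Schwarz inequality gives

$$1-\alpha-o(1)\le\big(C\,E_{\Sigma,\beta,\sigma}(1-\varphi_n)\big)^{1/2}.$$

Hence the power stays bounded away from one. $\square$

## References

[1] Anonymous manuscript on a generalized likelihood ratio test for the significance of principal component regression, circulated under the heading "Elsevier LaTeX template".

[2] J. Zhao, X. Xu, A generalized likelihood ratio test for normal mean when p is greater than n, Computational Statistics & Data Analysis 99 (2016).

[3] T. W. Anderson, Asymptotic theory for principal component analysis, Annals of Mathematical Statistics 34 (1963).

[4] D. Paindaveine, J. Remy, T. Verdebout, Testing for principal component directions under weak identifiability, Annals of Statistics 48 (2020).

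[5] V. Koltchinskii, M. Löffler, R. Nickl, Efficient estimation of linear functionals of principal components, Annals of Statistics 48 (2020).

[6] T. H. Dinh, C. T. Le, M. T. Ho, Spectral reduction of sample covariance matrices and applications to principal component analysis, arXiv:2612.16989.

[7] Z. Bao, X. Ding, J. Wang, K. Wang, Statistical inference for principal components of spiked covariance matrices, Annals of Statistics 50 (2022).

[8] J. Agterberg, Statistical inference for linear functions of eigenvectors with small eigengaps, arXiv:2308.02480.

[9] Z. Pu, X. Zhang, J. Hu, Z. Bai, The asymptotic properties of the extreme eigenvectors of high-dimensional generalized spiked covariance model, arXiv:2405.08524.

[10] Y. Yin, W. Zhou, Inference for spiked eigenstructure under generalized covariance and correlation models, arXiv:2408.13848.

[11] N. Dörnemann, M. E. Lopes, Tracy–Widom, Gaussian, and bootstrap: approximations for leading eigenvalues in high-dimensional PCA, arXiv:2503.23097.

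[12] A. Green, E. Romanov, The high-dimensional asymptotics of principal component regression, arXiv:2405.11676.

[13] J. Baik, G. Ben Arous, S. Péché, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, Annals of Probability 33 (2005).

[14] Z. Bai, J. Yao, On sample eigenvalues in a generalized spiked population model, Journal of Multivariate Analysis 106 (2012).

[15] N. Srivastava, R. Vershynin, Covariance estimation for distributions with 2+ε moments, Annals of Probability 41 (2013).

[16] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[17] Z. Bai, X. Ding, Estimation of spiked eigenvalues in spiked models, Random Matrices: Theory and Applications 1 (2012).

[18] L. R. Haff, An identity for the Wishart distribution with applications, Journal of Multivariate Analysis 9 (1979).

[19] Y. Gordon, Some inequalities for Gaussian processes and applications, Israel Journal of Mathematics 50 (1985).

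[20] F. Benaych-Georges, R. R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, Advances in Mathematics 227 (2011).

[21] J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu, Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization, IEEE Transactions on Information Theory 64 (2018).

[22] A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra, Optimality and sub-optimality of PCA I: spiked random matrix models, Annals of Statistics 46 (2018).
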